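\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\grid}{\mathbb{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

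\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{OMP can need $k^{4/3}$ atoms to serve as an approximate projection\\ in the overcomplete DFT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signal space methods in compressive sensing require an approximate projection onto a few atoms of a redundant dictionary. Gu, Needell and Tu justified the use of Orthogonal Matching Pursuit (OMP) for this task when the dictionary is an overcomplete DFT and the support is well-separated. We ask whether extra iterations can replace separation. For the $n\times\rho n$ DFT with fixed integer $\rho\geq2$, any separation $h<\rho$ and any $k\leq\sqrt n$, we construct an $h$-separated $k$-sparse signal such that any $m$ atoms chosen by a run of OMP capture only an $O(m^{3/2}/k^2)$ fraction of its energy. This holds whatever data and measurement matrix OMP is given. Hence order $k^{4/3}$ iterations are necessary to capture half of the energy, whereas $O(k)$ suffice when $h>\rho$. For $\rho\geq3$ and large $n$, the exponent $4/3$ is attained if the measurement matrix may be designed for the signal.
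\end{abstract}

\section{Introduction}

Compressive sensing (CS) seeks to reconstruct a signal $\bx\in\C^n$ from a small number of linear measurements $\by=\bA\bx+\be$. The signal is modeled as $\bx=\bD\balpha$, where $\bD\in\C^{n\times d}$ is a dictionary and $\balpha$ has at most $k$ nonzero entries. When $\bA\bD$ has the Restricted Isometry Property (RIP), greedy methods are well understood. In particular, Orthogonal Matching Pursuit (OMP) can afford to make mistakes, since running it for a constant multiple of $k$ steps repairs them \cite{Zha11}.

The standard dictionary for which the RIP fails is the overcomplete discrete Fourier transform (DFT),
\[
\bD_{tj}=n^{-1/2}e^{-2\pi i tj/d},\qquad 0\leq t<n,\quad 0\leq j<d=\rho n .
\]
This is our dictionary throughout, with $n\geq2$ and an integer redundancy $\rho\geq2$. A support is \emph{$h$-separated} if its column indices are at cyclic distance at least $h$ from one another. Columns that are $\rho$ apart are orthogonal, so $h=\rho$ corresponds to the Rayleigh length. We write $\bD_S$ for the submatrix indexed by $S$, $\cR(\bD_S)$ for its range, and $\cP_S$ for the orthogonal projection onto that range. All vector norms are Euclidean.

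\section{Signal Space Methods}

Signal Space CoSaMP (SSCoSaMP), due to Davenport, Needell and Wakin \cite{DNW13}, estimates $\bx$ without trying to estimate $\balpha$. Each iteration computes a least squares fit $\widetilde\bw$ on an enlarged support and then prunes it:
\begin{equation}\label{prune}
\Gamma=\cS_{\bD}(\widetilde\bw,k),\qquad \bx_{\ell+1}=\cP_\Gamma\widetilde\bw .
\end{equation}
Here $\cS_{\bD}(\bz,m)$ is a subroutine that returns at most $m$ atoms. The analysis of Giryes and Needell \cite{GN15} lets such subroutines return $\zeta k$ atoms, for a constant $\zeta\geq1$. It asks for inequalities of the form
\begin{equation}\label{near}
\|\bz-\cP_{\cS_{\bD}(\bz,\zeta k)}\bz\|\leq C_0\|\bz-\cP_\Omega\bz\|
\qquad\text{and}\qquad
\|\cP_{\cS_{\bD}(\bz,\zeta k)}\bz\|\geq c_0\|\cP_\Omega\bz\|
\end{equation}
for all $\bz$ and all $|\Omega|\leq k$.

In experiments, taking OMP as the subroutine works well for separated supports and poorly for clustered ones \cite{DNW13,GGK14}. Gu, Needell and Tu \cite{GNT15} addressed the first observation by proving that OMP identifies sufficiently separated supports. Related guarantees for continuous frequencies, again under separation, appear in \cite{HHWZ22}. On the negative side, Tropp \cite{Tro04} characterized the supports on which OMP can choose a wrong atom, and Soussen et al.\ \cite{SGIH13} found dictionaries with supports that OMP cannot reach from any input.

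These negative results concern the identity of the chosen atoms. A signal space method is indifferent to that, provided the atoms nearly span the signal. One may therefore hope that OMP with $\zeta k$ steps satisfies at least the second inequality in \eqref{near} with no separation at all.

\subsection{Contribution}

We show that it does not, and we quantify the failure. Fix $\rho$, and let $h<\rho$ and $k\leq\sqrt n$. Theorem \ref{lower} gives one $h$-separated $k$-sparse signal $\bx$ with
\[
\|\cP_S\bx\|^2\leq C\,\frac{m^{3/2}}{k^2}\,\|\bx\|^2
\]
for every set $S$ that OMP can output in $m$ steps, from any data and with any measurement matrix or preconditioner. As a result, every iterate of SSCoSaMP(OMP) has relative error $1-O(k^{-1/2})$ on this signal. A standard argument shows that $O(k)$ steps suffice when $h>\rho$, so the change occurs at the Rayleigh length.

Theorem \ref{upper} shows that the exponent is optimal in this generality. For $\rho\geq3$ and large $n$, a matrix designed for the signal leads OMP to $O(k^{4/3})$ atoms that capture nearly all of the energy. We do not prove a matching upper bound for $\bA=\bI$.

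Our signal is concentrated at the two ends of the observation window. That exponential sums can concentrate there is known: a sum $g$ of $m$ exponentials with real frequencies obeys $|g(0)|^2\leq Cm^2\int_0^1|g|^2$, and the order $m^2$ is sharp \cite{Erd17}. For orthogonal exponentials the order is $m$. Our main step is to show that for frequencies chosen by OMP the corresponding order is at most $m^{3/2}$.

\section{Analytical Justification}

We measure frequency in Rayleigh lengths. For $\xi\in\R/n\Z$ let $\bphi(\xi)=n^{-1/2}(e^{-2\pi it\xi/n})_{0\leq t<n}$, and index the columns of $\bD$ by the grid $\grid=\rho^{-1}\Z/n\Z$. For $\br\in\C^n$ put $\hat\br(\xi)=\bphi(\xi)^*\br$. These functions are exactly the polynomials of degree less than $n$ in $e^{2\pi i\xi/n}$. For $|S|\leq n$ the columns of $\bD_S$ are independent, and
\begin{equation}\label{basic}
\|\hat\br\|_\infty\leq\|\br\|,\qquad \int_0^n|\hat\br|^2=\|\br\|^2,\qquad \int_0^n\|\cP_S\bphi(\xi)\|^2\,d\xi=|S| .
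\end{equation}
By Bernstein's inequality, $|\hat\br|$ has Lipschitz constant at most $\pi\|\hat\br\|_\infty$. Every frequency is within $1/4$ of $\grid$, so
\begin{equation}\label{gridmax}
\max_{\grid}|\hat\br|\geq(1-\pi/4)\|\hat\br\|_\infty\geq\|\hat\br\|_\infty/5 .
\end{equation}
The letters $c,C$ denote positive constants that depend at most on $\rho$ and may change from line to line.

\subsection{SSCoSaMP(OMP)}

Given a matrix $\bA$ with $n$ columns and data $\by$, OMP proceeds as follows. Having chosen $s_1,\dots,s_{j-1}$, it takes the component of $\by$ orthogonal to $\bA\bphi(s_1),\dots,\bA\bphi(s_{j-1})$ and applies $\bA^*$ to obtain a vector $\br_j$. It stops if $\br_j=0$. Otherwise it chooses $s_j\in\grid$ to maximize $|\hat\br_j|$. The subroutine in SSCoSaMP(OMP) is the case $\bA=\bI$.

For contrast, we first record what happens above the Rayleigh length. This is the usual greedy argument (compare \cite{DK11}).

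\begin{prop}\label{above}
Let $\Omega$ be $h$-separated with $h>\rho$ and $|\Omega|\leq k$. If $S$ results from $m$ steps of OMP with $\bA=\bI$ and data $\bz$, then
\[
\|\cP_S\bz\|\geq\frac{\mu}{1+\mu}\|\cP_\Omega\bz\|,\qquad \mu=\sqrt{(1-\rho/h)\,m/k}.
\]
\end{prop}

\begin{proof}
If OMP stops early, then $\cP_S\bz=\bz$. Otherwise we use the Montgomery--Vaughan inequality \cite{MV74}, which gives $\|\bD_\Omega^*\bD_\Omega-\bI\|\leq\rho/h$. Step $j$ lowers the squared residual by at least
\[
\max_{\grid}|\hat\br_j|^2\geq\frac{1-\rho/h}{k}\|\cP_\Omega\br_j\|^2\geq\frac{1-\rho/h}{k}\big(\|\cP_\Omega\bz\|-\|\cP_S\bz\|\big)_+^2 .
\]
The $m$ decrements add up to $\|\cP_S\bz\|^2$, and the claim follows.
\end{proof}

The lower bound uses only the following property of OMP.

\begin{defn}[Greedy set]
Let $0<\tau\leq1$. A set $S\subset\grid$ is \textnormal{$\tau$-greedy} if it can be ordered as $s_1,\dots,s_m$ so that for each $j$ some $\br_j\neq0$ satisfies
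\[
\hat\br_j(s_i)=0\quad(i<j),\qquad |\hat\br_j(s_j)|\geq\tau\max_{\grid}|\hat\br_j| .
\]
\end{defn}

Every output of OMP is $1$-greedy, for all $\bA$ and $\by$. The definition also covers weak OMP with parameter $\tau$. It covers OMP with normalized columns as well, with $\tau$ the ratio of the smallest to the largest column norm of $\bA\bD$.

For $1\leq|S|\leq n$, define the \emph{volume loss}
\[
L(S):=-\log\det(\bD_S^*\bD_S)\geq0 .
\]
Our first lemma says that greedy sets lose a bounded amount per atom.

\begin{lem}\label{volume}
If $S$ is $\tau$-greedy and $|S|=m<n/2$, then $L(S)\leq Cm\log(e/\tau)$.
\end{lem}

\begin{proof}
Put $f_j=\hat\br_j/\|\hat\br_j\|_\infty$, so that $|f_j(s_j)|\geq\tau/5$ by \eqref{gridmax}. The open set $U=\{\xi:\|\cP_S\bphi(\xi)\|^2>1/2\}$ contains $S$, and by \eqref{basic} it has measure at most $2m<n$. Let $\xi_j$ be a point of $\{s_{j+1},\dots,s_m\}\cup U^c$ nearest to $s_j$, and let $\ell_j>0$ be its cyclic distance from $s_j$.

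There is a function $g=\hat\br$ with
\[
\|g\|_\infty\leq1,\qquad g(s_1)=\dots=g(s_j)=0,\qquad |g(\xi_j)|\geq\tau/5 .
\]
Indeed, if $\xi_j=s_i$ with $i>j$ we take $g=f_i$, and if $\xi_j\notin U$ we take $\br=(\bI-\cP_S)\bphi(\xi_j)$. Now $f=g(\xi_j)f_j-f_j(\xi_j)g$ vanishes at $s_1,\dots,s_{j-1}$ and at $\xi_j$. It also satisfies $|f(s_j)|\geq\tau^2/25$ and $|f(\xi)|\leq\min(2,2\pi|\xi-\xi_j|)$. Define $\bw\in\C^n$ by dividing out the zero at $\xi_j$:
\[
\hat\bw(\xi)=\frac{f(\xi)}{n\,(e^{2\pi i\xi/n}-e^{2\pi i\xi_j/n})}.
\]
The modulus of the denominator lies between $4|\xi-\xi_j|$ and $2\pi|\xi-\xi_j|$. Hence $\|\bw\|\leq C$ by \eqref{basic}, and $|\hat\bw(s_j)|\geq c\tau^2/\ell_j$. Since $\bw$ is orthogonal to $\bphi(s_1),\dots,\bphi(s_{j-1})$, the distance from $\bphi(s_j)$ to their span is at least $c\tau^2/\ell_j$. The Gram determinant is the product of the squares of these distances, so
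\[
L(S)\leq Cm\log(e/\tau)+2\sum_j\log\ell_j .
\]
For any $\ell>0$, the open arcs of length $\ell$ centered at those $s_j$ with $\ell_j\geq\ell$ are disjoint and lie in $U$. There are thus at most $2m/\ell$ of them, and
\[
\sum_j\log\ell_j\leq\int_1^\infty\#\{j:\ell_j\geq\ell\}\,\frac{d\ell}{\ell}\leq2m. \qedhere
\]
\end{proof}

To pass from volume to concentration at the ends, we keep the frequencies fixed and vary the length of the window. Let $S=\{s_1,\dots,s_m\}$ be arbitrary, and put $z_j=e^{2\pi is_j/n}$. For $N\geq m$, let $\bV_N$ be the $N\times m$ matrix with entries $\bar z_j^{\,t}$, $0\leq t<N$, and let $\Delta_N=\det(\bV_N^*\bV_N)$. For $N>m$ set
\[
\lambda_N=\max\{|g_0|^2:\ \bg\in\cR(\bV_N),\ \|\bg\|=1\}.
\]
Deleting the first row of $\bV_N$ leaves $\bV_{N-1}$ times a unitary diagonal matrix. The matrix determinant lemma therefore gives
\begin{equation}\label{ratio}
1-\lambda_N=\Delta_{N-1}/\Delta_N .
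\end{equation}

We need the Christoffel--Darboux formula and the Szeg\H{o} recursion \cite[Ch.~XI]{Sze75}, and we derive them in our notation. Identify vectors with polynomials in $L^2$ of the unit circle with normalized measure. Then $\cR(\bV_N)^\perp$ is the space $\cW_N$ of polynomials of degree less than $N$ that vanish at every $z_j$. Let $K_N$ be its reproducing kernel. Let $p_N\in\cW_N$ be the unit vector with the largest positive value at $0$, so that $p_N(0)^2=1-\lambda_N>0$, and put $q_N(z)=z^N\overline{p_N(1/\bar z)}$. We have the orthogonal decompositions
\[
\cW_N=z\cW_{N-1}\oplus\C p_N=\cW_{N-1}\oplus\C\,q_N/z ,
\]
where the second follows from the first by reversing and conjugating coefficients. Eliminating $K_{N-1}$ from the two resulting expressions for $K_N$ gives
\begin{equation}\label{CD}
(1-z\bar w)K_N(z,w)=p_N(z)\overline{p_N(w)}-q_N(z)\overline{q_N(w)} .
\end{equation}
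Let $\gamma_N=\int p_N\overline{q_N}$ be the \emph{reflection coefficient}. The polynomial $p_N-\gamma_Nq_N\in\cW_{N+1}$ is orthogonal to $z\cW_N=z\cW_{N-1}\oplus\C q_N$, so it is a multiple of $p_{N+1}$. Its squared norm is $1-|\gamma_N|^2$, and its value at $0$ is $p_N(0)$. Thus $1-\lambda_N=(1-|\gamma_N|^2)(1-\lambda_{N+1})$, and
\begin{equation}\label{step}
0\leq\lambda_N-\lambda_{N+1}\leq|\gamma_N|^2 .
\end{equation}
The next lemma requires no separation.

\begin{lem}\label{reflect}
For any $m$ distinct points $z_j$ on the unit circle and any $N>m$, we have $|\gamma_N|\leq Cm/N$ with an absolute constant $C$.
\end{lem}

\begin{proof}
Write $z=e^{2\pi i\xi/N}$ and $v(\xi)=e^{i\pi\xi}\overline{p_N(z)}$. Then $v^2=q_N\overline{p_N}$, and $v/\bar v=q_N/p_N$ almost everywhere. Taking $w=z$ in \eqref{CD} shows that the rational function $q_N/p_N$ is bounded in the unit disk, and it vanishes at $0$. With $\avg$ denoting the mean over $\xi\in[0,N]$, we get
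\begin{equation}\label{means}
\avg|v|^2=1,\qquad \avg v^2=\overline{\gamma_N},\qquad \avg (v/\bar v)=0 .
\end{equation}
The kernel $K'(z,w)=\sum_{t<N}(z\bar w)^t-K_N(z,w)$ reproduces a space of dimension $m$. So $\delta(\xi):=K'(z,z)/N$ is nonnegative and has mean $m/N$. Substituting into \eqref{CD} and applying Cauchy--Schwarz to $K'$ yields
\begin{equation}\label{wronsk}
\big|\im\big(\overline{v(\xi)}\,v(\xi')\big)-\sin\pi(\xi'-\xi)\big|\leq\pi|\xi'-\xi|\sqrt{\delta(\xi)\delta(\xi')} .
\end{equation}

Fix $\xi$. For $j=0,1,2$ put $v_j=v(\xi+j/3)$, and let $\varepsilon=\sum_j\delta(\xi+j/3)$. By \eqref{wronsk}, the three numbers $w_{jl}=\im(\bar v_jv_l)$ with $j<l$ all equal $\sqrt3/2+O(\varepsilon)$. With $\omega=e^{i\pi/3}$, expand in an orthogonal basis of $\C^3$:
\[
v_j=a\,\omega^j+b\,\omega^{-j}+u\,(-1)^j .
\]
Then
\[
w_{01}+w_{12}+w_{02}=\im(\bar v_0v_1+\bar v_1v_2-\bar v_2v_0)=\tfrac{3\sqrt3}{2}\big(|a|^2-|b|^2\big),
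\]
so $|a|^2=1+|b|^2+O(\varepsilon)$. Consequently
\begin{equation}\label{energy}
\tfrac13\sum_j|v_j|^2=1+2|b|^2+|u|^2+O(\varepsilon).
\end{equation}
Put $E=|b|^2+|u|^2+\varepsilon$. Averaging \eqref{energy} over $\xi$ and using \eqref{means} gives $\avg E\leq Cm/N$. By \eqref{means} again, it now suffices to prove, for almost every $\xi$, that
\begin{equation}\label{pointwise}
\Big|\tfrac13\sum_j\big(v_j^2-2v_j/\bar v_j\big)\Big|\leq CE .
\end{equation}

The left side is at most $3+CE$ by \eqref{energy}, so we may assume that $E$ is below a small absolute constant. Then $|a|^2=1+O(E)$ and $|v_j|\leq2$. Any three complex numbers satisfy $w_{12}v_0-w_{02}v_1+w_{01}v_2=0$, and hence $3u=v_0-v_1+v_2=O(\varepsilon)$. Taylor expansion now gives
\[
\frac{v_j}{\bar v_j}=\frac a{\bar a}\,\omega^{2j}\Big(1+\frac ba\,\omega^{-2j}-\frac{\bar b}{\bar a}\,\omega^{2j}\Big)+O(E).
\]
Therefore $\frac13\sum_jv_j/\bar v_j=b/\bar a+O(E)=ab+O(E)$. Since $\frac13\sum_jv_j^2=2ab+u^2$, we obtain \eqref{pointwise}.
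\end{proof}

\begin{prop}\label{edge}
Let $1\leq|S|=m<n/2$. For every unit vector $\bg\in\cR(\bD_S)$ and every integer $1\leq w\leq n$,
\[
\sum_{t<w}\big(|g_t|^2+|g_{n-1-t}|^2\big)\leq Cm\big(1+\sqrt{L(S)}\big)\frac wn .
\]
\end{prop}

\begin{proof}
Write $L=L(S)$. We have $\Delta_n=n^me^{-L}$, and $\Delta_N\leq N^m$ by Hadamard's inequality. For an integer $\ell\geq1$, \eqref{ratio} and \eqref{step} give
\[
\ell\,\lambda_{n+\ell}\leq\sum_{N=n+1}^{n+\ell}\log\frac1{1-\lambda_N}=\log\frac{\Delta_{n+\ell}}{\Delta_n}\leq\frac{m\ell}n+L .
\]
Take $\ell=\lceil n(1+\sqrt L)/m\rceil$ and $0\leq t\leq n/(2m)$. Then $n-t\geq n/2>m$, so \eqref{step} and Lemma \ref{reflect} give
\[
\lambda_{n-t}\leq\frac mn+\frac L\ell+C(\ell+t)\frac{m^2}{n^2}\leq\frac{Cm(1+\sqrt L)}{n}.
\]
Since $(g_t,\dots,g_{n-1})\in\cR(\bV_{n-t})$, we have $|g_t|^2\leq\lambda_{n-t}$. The same bound holds for $|g_{n-1-t}|^2$, because $\cR(\bD_S)$ is invariant under reversal followed by conjugation. This proves the claim for $w\leq n/(2m)$. For larger $w$ it follows from $\|\bg\|=1$.
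\end{proof}

\subsubsection{Lower bound for SSCoSaMP(OMP)}

We can now prove the main result.

\begin{thm}\label{lower}
Let $1\leq h<\rho$ and $1\leq k\leq\sqrt n$ be integers. There is a nonzero signal $\bx$, with an $h$-separated support of size at most $k$ lying within $\rho k$ consecutive columns, such that every set $S$ of $m$ columns, $1\leq m\leq n$, satisfies
\begin{equation}\label{general}
\|\cP_S\bx\|^2\leq C\,\frac{m\big(1+\sqrt{L(S)}\big)}{k^2}\,\|\bx\|^2 .
\end{equation}
If $S$ is $\tau$-greedy, then
\begin{equation}\label{main}
\|\cP_S\bx\|^2\leq C\sqrt{\log(e/\tau)}\;\frac{m^{3/2}}{k^2}\,\|\bx\|^2 .
\end{equation}
\end{thm}

\begin{proof}
Let $\kappa=\lceil k/4\rceil$ and $t_0=(n-1)/2$. Let $U_{\kappa-1}(\cos\varphi)=\sin(\kappa\varphi)/\sin\varphi$ be the Chebyshev polynomial of the second kind. Define
\[
x_t=\Big(\frac{U_{\kappa-1}(u_t)}{\kappa}\Big)^4,\qquad u_t=\frac{\sin(\pi h(t-t_0)/d)}{\sin(\pi ht_0/d)} .
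\]
This is a polynomial of degree $2(\kappa-1)$ in $u_t^2$. It is therefore a combination of the exponentials $e^{2\pi ijht/d}$ with $|j|\leq2(\kappa-1)$. There are $4\kappa-3\leq k$ of these, so the support is as claimed.

Because $h<\rho$, the angle $\pi ht_0/d$ lies in $[\frac{\pi}{4\rho},\frac\pi2(1-\frac1\rho)]$. Writing $t'=\min(t,n-1-t)$, we thus have $ct'/n\leq1-u_t^2\leq Ct'/n$. The quantity $|U_{\kappa-1}(u)|/\kappa$ is at most $\min\big(1,1/(\kappa\sqrt{1-u^2})\big)$, and it is at least $1/2$ when $\kappa\sqrt{1-u^2}\leq1/2$. With $T=n/k^2\geq1$, it follows that
\begin{equation}\label{shape}
0\leq x_t\leq C\min(1,T^2/t'^2),\qquad \|\bx\|^2\geq cT .
\end{equation}

If $m\geq n/2$, then $m/k^2\geq1/2$ and both claims are trivial. Otherwise let $\Lambda=Cm(1+\sqrt{L(S)})/n$, and let $\bg\in\cR(\bD_S)$ be a unit vector. By Proposition \ref{edge} and Cauchy--Schwarz, the sum of $|g_t|$ over the first $w$ indices, or over the last $w$, is at most $w\sqrt\Lambda$. The majorant in \eqref{shape} is nonincreasing in $t'$ and has sum at most $CT$. Summation by parts therefore gives $|\bg^*\bx|\leq CT\sqrt\Lambda$. Maximizing over $\bg$,
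\[
\|\cP_S\bx\|^2\leq CT^2\Lambda\leq CT\Lambda\|\bx\|^2 .
\]
This is \eqref{general}, and Lemma \ref{volume} turns it into \eqref{main}.
\end{proof}

\begin{cor}\label{sscosamp}
Let $h$, $k$ and $\bx$ be as in Theorem \ref{lower}.
\begin{enumerate}
\item If OMP with $\zeta k$ steps satisfies the second inequality of \eqref{near} for all $\bz$ and all $h$-separated $\Omega$ with $|\Omega|\leq k$, then $c_0\leq C\zeta^{3/4}k^{-1/4}$.
\item If SSCoSaMP uses OMP in the prune step \eqref{prune}, then for every $\bA$ and $\by$, every iterate satisfies $\|\bx-\bx_\ell\|^2\geq(1-Ck^{-1/2})\|\bx\|^2$.
\end{enumerate}
\end{cor}

\begin{proof}
For the first part, take $\bz=\bx$, let $\Omega$ be its support, and apply \eqref{main}. For the second, $\bx_\ell\in\cR(\bD_\Gamma)$ for a $1$-greedy set $\Gamma$ with $|\Gamma|\leq k$. Hence $\|\bx-\bx_\ell\|^2\geq\|\bx\|^2-\|\cP_\Gamma\bx\|^2$, and \eqref{main} applies.
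\end{proof}

Note that \eqref{general} constrains every subroutine. For large $k$, any $O(k)$ atoms that capture a fixed fraction of the energy of $\bx$ have Gram determinant exponentially small in $k^2$.

\subsection{A matching example}

We now show that \eqref{main} has the right exponent. Let $\rho\geq3$ and $\theta=1/\rho$. Let $Q$ be a large even integer depending only on $\rho$. For an integer $J\geq1$, put
\begin{equation}\label{set}
H=QJ,\qquad m=QJ^2,\qquad s_j=j-\theta\lfloor j/H\rfloor\quad(1\leq j\leq m).
\end{equation}
These frequencies advance by one Rayleigh length, except that every $H$th gap is shorter by one grid step. They contain about $\theta J$, that is, order $\sqrt m$, more points than an orthogonal family in the same band. We show that this set is greedy, and that the small surplus suffices to approximate a block of order $m^{3/4}$ consecutive atoms. Both facts are first proved in the limit $n\to\infty$.

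\begin{lem}\label{witness}
If $Q$ is large enough in terms of $\rho$, then for every $J$ and every $j\leq m$ there is an entire function $f_j$ of exponential type at most $\pi$, tending to zero along the real axis, such that
\[
f_j(s_i)=0\quad(i<j),\qquad f_j(s_j)=1,\qquad |f_j(\xi)|<1\quad(\xi\in\theta\Z\setminus\{s_j\}).
\]
\end{lem}

\begin{proof}
For $j<H$ take $\sin\pi(\xi-j)/(\pi(\xi-j))$. Suppose $j\geq H$, and translate so that $s_j=0$. In this proof, constants do not depend on $Q$, $J$ or $j$.

\emph{Step 1: functions with prescribed gaps.} Let $G(y)=\Gamma(y+\frac{1+\theta}2)/\Gamma(y+\frac{1-\theta}2)$. Euler's reflection formula gives
\begin{equation}\label{euler}
G(y)\cos\pi(y+\theta/2)=G(-y)\cos\pi(y-\theta/2).
\end{equation}
Both $G$ and $1/G$ are analytic and of polynomial growth on $\re y\geq0$. On $[0,\infty)$ the function $\log G$ is increasing and concave, and
\begin{equation}\label{stirling}
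\log G(y)=\theta\log|y+i|+O\big(1/(1+y)\big),\qquad (\log G)'(y)\leq C/(1+y).
\end{equation}

Let $Z\subset\R$ be a two-sided sequence whose gaps equal $1$, apart from finitely many \emph{short} gaps $1-\theta$ and \emph{long} gaps $1+\theta$. Let $\mu_l$ be the midpoints of these gaps, and set $\sigma_l=1$ for a short gap and $\sigma_l=-1$ for a long one. The vertical lines through the $\mu_l$ cut the plane into strips and two half-planes. On each piece choose a point $z_0\in Z$ in it, and put
\[
F(z)=\pm\sin\pi(z-z_0)\prod_lG\big(\pm(z-\mu_l)\big)^{\sigma_l},
\]
with each inner sign chosen to make the real part nonnegative. By \eqref{euler}, the outer signs can be chosen so that the formulas on adjacent pieces coincide. Thus $F$ is entire, has type at most $\pi$, and vanishes on $Z$. For real $\xi$,
\begin{equation}\label{modulus}
|F(\xi)|=\sin\big(\pi\dist(\xi,Z)\big)\prod_lG(|\xi-\mu_l|)^{\sigma_l}.
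\end{equation}

\emph{Step 2: balancing the short gaps.} Let $Z\cap(-\infty,0]$ consist of $s_1,\dots,s_j$, continued to the left with gaps $1$. Its short gaps have midpoints $-a_0>\dots>-a_I$, where $I<J$, $a_0\geq(1-\theta)/2$ and $a_l=a_0+l(H-\theta)\geq lH/2$. We offset all but the nearest of them by long gaps on the right, placed near the poles of a Chebyshev--Markov rational function (see \cite{BE95}).

The function $\psi(w)=2\sum_{l=1}^I\arctan(w/\sqrt{a_l})$ increases from $0$ to $I\pi$ on $[0,\infty)$, and $\psi'\leq6/\sqrt Q$. Define $\beta_1<\dots<\beta_I$ by $\psi(\sqrt{\beta_l})=(l-\frac12)\pi$. Then
\begin{equation}\label{spacing}
\beta_l\geq Ql^2/16,\qquad |\beta_l-\beta_{l'}|\geq Q(l-l')^2/4 .
\end{equation}
Together with $H\geq J$, this gives, for all real $\xi$,
\begin{equation}\label{sums}
\sum_{l=1}^I\Big(\frac1{1+|\xi+a_l|}+\frac1{1+|\xi-\beta_l|}\Big)\leq C .
\end{equation}
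We have $\cos\psi(w)=\re\prod_{l=1}^I(1+iw/\sqrt{a_l})^2\big/\prod_{l=1}^I(1+w^2/a_l)$. The numerator is a polynomial of degree $I$ in $w^2$ with zeros $\beta_l$. Hence
\[
R(z):=\prod_{l=1}^I\frac{1+z/a_l}{1-z/\beta_l}=\frac1{\cos\psi(\sqrt z)}\qquad(z\geq0).
\]
Also $w\psi'(w)=\sum_{l=1}^I\sin\big(2\arctan(w/\sqrt{a_l})\big)\geq|\sin\psi(w)|$, and the right side is $1$ at $w=\sqrt{\beta_l}$. So the residue of $R$ at $\beta_l$ has modulus at most $2\beta_l$. Since $R(0)=1$, partial fractions give $|R(z)|\leq1+2|z|\sum_l|z-\beta_l|^{-1}$ for all complex $z$. By \eqref{sums},
\begin{equation}\label{Rbound}
|R(\xi+i)|\leq C(1+|\xi|)\qquad(\xi\in\R).
\end{equation}

For large $Q$, \eqref{spacing} lets us continue $Z$ to the right of $0$ with gaps $1$ and exactly $I$ long gaps, so that $1\in Z$ and the midpoints $b_l$ satisfy $|b_l-\beta_l|\leq1$. Put $f(z)=F(z)/(zF'(0))$. By \eqref{modulus}, $|f|=\Pi_0\Pi_1$ on $\R\setminus\{0\}$, where
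\[
\Pi_0(\xi)=\frac{\sin(\pi\dist(\xi,Z))}{\pi|\xi|}\,\frac{G(|\xi+a_0|)}{G(a_0)},\qquad
\Pi_1(\xi)=\prod_{l=1}^I\frac{G(|\xi+a_l|)\,G(b_l)}{G(a_l)\,G(|\xi-b_l|)} .
\]
By \eqref{stirling} and \eqref{sums}, $\log\Pi_1(\xi)=\theta\log|R(\xi+i)|+O(1)$. Thus \eqref{Rbound} gives
\begin{equation}\label{far}
\Pi_1(\xi)\leq C(1+|\xi|)^\theta .
\end{equation}
Moreover $\sum_{l\geq1}(1/a_l+1/b_l)\leq C/Q$. The derivative bound in \eqref{stirling} then shows that $\Pi_1\to1$ as $Q\to\infty$, uniformly on bounded sets and uniformly in $J$ and $j$.

\emph{Step 3: locating the maximum.} Put $y=|\xi|$, and let $B$ be the Beta function. By monotonicity and concavity of $\log G$,
\[
\frac{G(|\xi+a_0|)}{G(a_0)}\leq\frac{G(y+\frac{1-\theta}2)}{G(\frac{1-\theta}2)}=y\,B(y,1-\theta).
\]
For $y\geq1/2$ we get $\Pi_0(\xi)\leq B(y,1-\theta)/\pi$. This is $O(y^{\theta-1})$, and it is at most $B(\frac12,\frac23)/\pi<1$. For $y<1/2$ we use $\dist(\xi,Z)\leq y$ to get
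\[
\Pi_0(\xi)\leq\frac{\sin\pi y}{\pi}B(y,1-\theta)=\frac{\Gamma(1-\theta)}{\Gamma(1-y)\Gamma(1-\theta+y)} .
\]
The right side is strictly log-concave and equals $1$ at $y=0$ and at $y=\theta$, so it is less than $1$ for $y>\theta$. Finally, $\Pi_0(-\theta)\leq\sin(\pi\theta)/(\pi\theta)<1$ because $|a_0-\theta|\leq a_0$. Hence there is $\nu\in(0,1)$, depending only on $\rho$, such that $\Pi_0(\theta)\leq1$ and $\Pi_0\leq\nu$ on $\theta\Z\setminus\{0,\theta\}$.

With \eqref{far}, these bounds give $|f(\xi)|\leq C(1+|\xi|)^{2\theta-1}$, which tends to zero because $\theta\leq1/3$. So for any $\eta>0$ and all sufficiently large $Q$,
\[
|f(\theta)|\leq1+\eta,\qquad |f|\leq\nu+\eta\quad\text{on }\theta\Z\setminus\{0,\theta\}.
\]
It remains to lower the value at $\theta$. Since $f(1)=0$, the function $zf(z)/(1-z)$ is entire, and by Bernstein's inequality it is bounded on $\R$ by a constant $C_1\geq1$. Put $\varepsilon=(1-\nu)/(2C_1)$. Choose $\eta<(1-\nu)/2$ with $(1+\eta)\big(1-\frac{\varepsilon\theta}{1-\theta}\big)<1$, and then choose $Q$. The function $f_j(z)=f(z)\big(1-\frac{\varepsilon z}{1-z}\big)$ has all the required properties.
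\end{proof}

Fix such a $Q$, with $Q\geq8$. Let $e_\xi(t)=e^{2\pi i\xi t}$, and let $\mathcal E$ be the span of $e_{s_1},\dots,e_{s_m}$ in $L^2(-\frac12,\frac12)$.

\begin{lem}\label{capture}
If $J=\lceil C_2k^{2/3}\rceil$ with $C_2=C_2(\rho)$ large enough, then every unit vector in the span of $\{e_{m/2+l\theta}:|l|\leq\rho k\}$ is within distance $\frac12e^{-k^{2/3}}$ of $\mathcal E$.
\end{lem}

\begin{proof}
We first treat a single frequency $\xi$ with $|\xi-m/2|\leq m/8$. By duality, $\dist(e_\xi,\mathcal E)=|f(\xi)|$ for an entire function $f$ that vanishes at every $s_j$ and obeys $|f(z)|\leq e^{\pi|\im z|}$. By \eqref{set}, for $1\leq r\leq m/8$ the interval $[\xi-r,\xi+r]$ contains at least $2r(1+\theta/H)-2$ of the $s_j$. Jensen's formula on the disk of radius $m/8$ gives
\[
\log|f(\xi)|\leq\frac m4-\int_1^{m/8}\frac{2r(1+\theta/H)-2}{r}\,dr\leq-\frac{\theta J}4+2\log\frac m8+3 .
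\]
Thus
\begin{equation}\label{single}
\dist(e_\xi,\mathcal E)\leq m^2e^{-\theta J/4}.
\end{equation}

Now write the given unit vector as $e_{m/2}X$, and put $u=\sin(\pi\theta t)/\sin(\pi\theta/2)$. The even and odd parts of $X$ are $Y_1(u)$ and $\cos(\pi\theta t)Y_2(u)$, where $Y_1,Y_2$ are polynomials of degree at most $2\rho k$ with $L^2(-1,1)$ norm at most $C$. By Nikolskii's inequality they are bounded by $Ck$ on $[-1,1]$. Bernstein's growth lemma then bounds them by $Ck|u+\sqrt{u^2-1}|^{2\rho k}$ for complex $u$ (see \cite{BE95} for both facts). Hence
\[
|X(t)|\leq M:=Ck\,e^{Ck/\sqrt J}\qquad\text{for complex $t$ within $3/J$ of }[-\tfrac12,\tfrac12].
\]

We use a standard cutoff \cite[\S1.3]{Hor90}. Let $\chi$ be the convolution of the indicator of $[-\frac12-\frac1J,\frac12+\frac1J]$ with $J$ copies of the uniform density on $[-J^{-2},J^{-2}]$. It equals $1$ on $[-\frac12,\frac12]$, is supported within $2/J$ of that interval, and satisfies $|\chi^{(l)}|\leq J^{2l}$ for $l\leq J$. On its support, Cauchy's estimate gives $|X^{(l)}|\leq MJ^{2l}$ for $l\leq J$. Integrating by parts $J$ times, we see that the Fourier transform $\Psi$ of $\chi X$ obeys
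\[
|\Psi(\xi)|\leq2M\min\big(1,(J^2/(\pi|\xi|))^J\big).
\]
On $[-\frac12,\frac12]$ we have $e_{m/2}X=\int\Psi(\xi)\,e_{m/2+\xi}\,d\xi$. Apply \eqref{single} for $|\xi|\leq m/8$, and the trivial bound $1$ for $|\xi|>m/8\geq J^2$. This gives
\[
\dist(e_{m/2}X,\mathcal E)\leq Mm^3e^{-\theta J/4}+CMJ\pi^{-J}\leq Cm^3k\exp\big(Ck/\sqrt J-\theta J/4\big).
\]
Since $k\leq(J/C_2)^{3/2}$ and $m=QJ^2$, the right side is at most $e^{-\theta J/8}\leq\frac12e^{-k^{2/3}}$ when $C_2$ is large.
\end{proof}

\begin{thm}\label{upper}
Let $\rho\geq3$ and $k\geq1$, and let $n$ be sufficiently large in terms of $\rho$ and $k$. For every nonzero $\bx$ in the span of $\rho k$ consecutive columns of $\bD$, there is a matrix $\bA$, depending on $\bx$, such that OMP with data $\bA\bx$ meets no ties and stops after at most $Ck^{4/3}$ steps with a set $S$ satisfying
\[
\|\bx-\cP_S\bx\|\leq e^{-k^{2/3}}\|\bx\| .
\]
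\end{thm}

\begin{proof}
Take $J$ as in Lemma \ref{capture}, so that $m\leq Ck^{4/3}$, and write $S_j=\{s_1,\dots,s_j\}$. Shifting all frequencies is a unitary operation. We may therefore assume that the columns in question lie among the frequencies $m/2+l\theta$, $|l|\leq\rho k$.

As $n\to\infty$, the Gram matrix of finitely many fixed atoms $e^{i\pi\xi}\bphi(\xi)$ converges to that of the corresponding $e_\xi$, which is invertible for distinct frequencies. So for large $n$ the smallest singular value of $\bD_{S_m}$ is at least some $\sigma>0$ independent of $n$. By the same convergence and Lemma \ref{capture}, $\|\bx-\cP_{S_m}\bx\|\leq e^{-k^{2/3}}\|\bx\|$ for all such $\bx$ once $n$ is large.

Next we transfer Lemma \ref{witness} to finite $n$. For small $\eta>0$, the function
\[
g(\xi)=f_j\big((1-2\eta)\xi\big)\Big(\frac{\sin\eta\xi}{\eta\xi}\Big)^2
\]
has type less than $\pi$ and is $O(\xi^{-2})$. It converges to $f_j$ uniformly on $\R$ as $\eta\to0$. By the Paley--Wiener theorem and Poisson summation, the $n$-periodization of $e^{i\pi\xi}g(\xi)$ equals $\hat\br$ for some $\br\in\C^n$. It differs from $e^{i\pi\xi}g(\xi)$ by $O_\eta(n^{-2})$ on $[-n/2,n/2]$. Replacing $\br$ by $\br_j=(\bI-\cP_{S_{j-1}})\br$ changes $\hat\br$ by at most $\sigma^{-1}(\sum_{i<j}|\hat\br(s_i)|^2)^{1/2}$. Take $\eta$ small and then $n$ large. Since $f_j$ tends to zero, the supremum of $|f_j|$ over the other grid points is less than $1$. Thus $\hat\br_j$ vanishes on $S_{j-1}$, and $s_j$ is the unique maximizer of $|\hat\br_j|$ on $\grid$.

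If $\bx\in\cR(\bD_{S_j})$ for some $j<m$, replace $m$ by the least such $j$. By adding a small multiple of $(\bI-\cP_{S_{j-1}})\bx$ to $\br_j$, we may then assume that $\br_j^*\bx\neq0$ for all $j\leq m$.

Let $\bA$ be the $m\times n$ matrix with rows $\varepsilon^j\br_j^*$. The matrix $\bA\bD_{S_m}$ is upper triangular with nonzero diagonal. So once OMP has chosen $s_1,\dots,s_{j-1}$, its residual is $\bA\bx$ with the first $j-1$ entries set to zero. Applying $\bA^*$ gives
\[
\sum_{i\geq j}\varepsilon^{2i}(\br_i^*\bx)\,\br_i .
\]
For small $\varepsilon>0$ the term $i=j$ dominates, and OMP chooses $s_j$. After $m$ steps the residual is zero.
\end{proof}

Theorem \ref{upper} applies to the signal of Theorem \ref{lower}. For that signal, with $\rho\geq3$ and $n$ large, the fewest OMP steps that capture half of the energy, minimized over all matrices $\bA$, thus lies between $ck^{4/3}$ and $Ck^{4/3}$.

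\section{Conclusion}

The separation hypothesis in the OMP guarantee of Gu, Needell and Tu cannot be lowered below the Rayleigh length, even if one asks only for a constant fraction of the energy and allows any constant multiple of $k$ iterations. Above that length $O(k)$ iterations are enough for this weaker goal. Below it, order $k^{4/3}$ can be necessary, whatever measurement matrix is used.

The matrix that attains $k^{4/3}$ depends on the signal, has rows of very different sizes, and is used without column normalization. Its purpose is to show that Theorem \ref{lower} is optimal as stated. We leave open whether OMP with $\bA=\bI$ also attains this exponent, whether the example extends to $\rho=2$, and what happens at separation exactly $h=\rho$.

\end{document}
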